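# An Elementary Proof of Linear-Time Policy Gradient for Large-Scale Linear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal feedback for a large linear system is usually computed at a cost cubic in the state dimension. Clayton, Leng, Yang, Qiao, Lin and Wu gave a quantum policy gradient method that solves a sparse linear-quadratic control problem with $n$ states and $m$ inputs to accuracy $\varepsilon$ in cost $\widetilde O(m^{1.5}n\varepsilon^{-1.5})$, up to condition numbers. We give a short, self-contained proof of this bound. We keep their iteration and compute each gradient row by row from one geometric series. The argument needs no quantum simulation, quadrature, block-encoding or tomography, and it quotes no convergence theorem. The resulting algorithm is deterministic and classical, and has the smaller cost $\widetilde O(mn\min\{m,\varepsilon^{-2}\})$.

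## 1 Introduction

The linear-quadratic regulator (LQR) is the basic model of optimal feedback control. In many large systems there are far fewer inputs than states, so the optimal gain is a thin $m\times n$ matrix. Dense solvers nevertheless pass through $n\times n$ matrices and take cubic time.

Clayton et al. [1] obtain a cost nearly linear in $n$ by running policy gradient with a quantum gradient estimator. Their proof block-encodes the solutions of two Lyapunov equations, combines them, and recovers the gradient by tomography. The block-encodings have cost polylogarithmic in $n$, and constructing them takes much of the proof.

Our starting point is that the final theorem does not need this efficiency. Its budget is linear in $n$, which pays for ordinary sparse matrix-vector products. Since the gradient has only $m$ rows, it is enough to apply the Lyapunov solutions to $O(m)$ vectors.

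**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle U,V\rangle=\operatorname{Tr}(U^\top V)$. We often use $\|UVW\|_F\le\|U\|\|V\|_F\|W\|$. A matrix is *Hurwitz* if its spectrum lies in the open left half-plane.

### 1.1 Problem Formulation

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ form a controllable pair, and let $Q,R\succ0$. The LQR problem is

$$\min_u\ \mathbb E\int_0^\infty (x^\top Qx+u^\top Ru)\,dt\qquad\text{subject to }\dot x=Ax+Bu. \tag{1}$$

A gain $K\in\mathbb R^{m\times n}$ is *stabilizing* if $A_K:=A-BK$ is Hurwitz. We use the following textbook fact [2]. The Riccati equation

$$A^\top P+PA+Q-PBR^{-1}B^\top P=0 \tag{2}$$

has a unique positive definite solution $P^*$, the gain $K^*=R^{-1}B^\top P^*$ is stabilizing, and $u=-K^*x$ is optimal. This gain does not depend on the law of $x(0)$. As in [1], we take $\mathbb E[x(0)x(0)^\top]=I$.

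**Assumption 1 (Sparse access).** Every row and column of $A,B,Q,R$ has at most $s$ nonzero entries. Oracles of cost $\operatorname{polylog}(n)$ return their positions and binary values.

**Problem 1.** Given this access, a stabilizing gain $K_0$ and $0<\varepsilon\le1/2$, output $K$ with $\|K-K^*\|_F\le\varepsilon$.

### 1.2 Main Contributions

The main theorem of [1] (Theorem 35 there, stated informally as Theorem 7) says that policy gradient with estimated gradients solves Problem 1 in cost $\widetilde O(m^{1.5}n\varepsilon^{-1.5})$. We prove it for the same iteration, replacing the gradient subroutine by one that meets the same specification. Table 1 compares the proofs.

| Step | Proof in [1] | This proof |
|---|---|---|
| Lyapunov equation | Quantum linear solver, matrix exponentials, quadrature, linear combination of unitaries | One geometric series |
| Gradient entries | Amplitude amplification, tomography, norm estimation | Horner's rule, dropping small columns of $B$ |
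| Convergence | Estimates quoted from [3] | Derived from one identity |
| Cost | $\widetilde O(m^{1.5}n\varepsilon^{-1.5})$ | $\widetilde O(mn\min\{m,\varepsilon^{-2}\})$ |

*Table 1: Ingredients of the two proofs.*

Since $\min\{m,\varepsilon^{-2}\}\le\sqrt m/\varepsilon$, our bound implies theirs for all $m$ and $\varepsilon$. The condition number that we suppress is polynomially bounded by the quantities suppressed in [1], and it can stay constant as $n$ grows (Appendix D).

## 2 Related Work

**Policy gradient for linear-quadratic control.** The gradient formula goes back to Levine and Athans [4], and the cost-difference identity to Kleinman [5]. Fazel et al. [6] used such an identity to prove smoothness and gradient dominance in discrete time. Continuous-time analyses appear in [3, 7]. Appendices A and C follow this established strategy, with complete proofs and with constants that do not involve $n$.

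**Large sparse control problems.** The series in Section 4 is Richardson's iteration for the Lyapunov equation; see [8] for a survey of iterative solvers. Linear-cost methods for well-conditioned banded Lyapunov equations appear in [9, 10]. The closest algorithmic ideas are the evaluation of LQR gradients by forward and adjoint simulation [11], and the adjoint-of-the-direct-adjoint method, which finds the gain row by row without forming $P^*$ [12, 13].

**Quantum algorithms for matrix equations.** Work after [1] block-encodes solutions of Sylvester equations [14, 15] and Riccati equations [15–18] under various hypotheses. It uses Hamiltonian simulation, matrix sign functions or spectral projectors. A solution of Problem 1 along these lines needs that machinery and then a readout of the gain. Serry and Liu [19] show that succinct Lyapunov and LQR *value* problems are BQP-complete. Their result concerns time polylogarithmic in $n$ and is consistent with ours.

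**Dequantization.** Tang [20] showed that a Frobenius-norm factor in a quantum running time can also be exploited classically. Our removal of small columns is a deterministic use of that principle.

## 3 Preliminaries

### 3.1 Policy Gradient for LQR

For Hurwitz $M$, the Lyapunov equation

$$M^\top Y+YM+\Omega=0 \tag{3}$$

has the unique solution $\mathcal L_M(\Omega)=\int_0^\infty e^{M^\top t}\Omega e^{Mt}dt$. The integral shows that $\mathcal L_M$ preserves positive semidefiniteness and that $\operatorname{Tr}\mathcal L_M(\Omega)=\operatorname{Tr}[\Omega\,\mathcal L_{M^\top}(I)]$.

For stabilizing $K$, put

$$P(K)=\mathcal L_{A_K}(Q+K^\top RK),\qquad X(K)=\mathcal L_{A_K^\top}(I),\qquad E(K)=RK-B^\top P(K). \tag{4}$$

The feedback $u=-Kx$ has objective value $f(K)=\operatorname{Tr}P(K)$. Its gradient is $\nabla f(K)=2E(K)X(K)$, as Lemma 8 will confirm. We write

$$\Delta(K)=f(K)-f(K^*),\qquad \mathcal S=\{K\text{ stabilizing}:\Delta(K)\le\Delta(K_0)+1\}.$$

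### 3.2 Condition Number and Cost Model

**Definition 1.** The *condition number* $\kappa\ge2$ is a given upper bound on

$$s,\quad \|A\|,\quad \|B\|_F,\quad \|Q^{\pm1}\|,\quad \|R^{\pm1}\|,\quad \|K_0\|_F,\quad \|P(K_0)\|.$$

As in [1], such bounds are used to set the step size and the internal precision. We write $u\lesssim v$ if $u\le\kappa^c v$ for an absolute constant $c$. *Sufficiently small* means at most $\kappa^{-c}$ for a suitable absolute constant $c$. The notation $\widetilde O$ hides powers of $\kappa$ and of logarithms of the dimensions and inverse accuracies.

Cost counts oracle calls and classical operations with random-access memory. The hybrid model of [1] allows both, since an oracle called on a basis state returns a classical answer. We read all of $A,B,Q,R$ once, using $O(s(n+m))$ calls. Input entries have polylogarithmic bit length. We count arithmetic operations, and Remark 1 converts the count to bit operations.

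## 4 A Series Algorithm for the Lyapunov Equation

### 4.1 Representation

**Definition 2.** For $b\ge1$, a matrix $M$ is *$b$-stable* if $\|M\|\le b$ and $M^\top Z+ZM\preceq-I$ for some $0\preceq Z\preceq bI$.

We will use the implication

$$Z\succeq0,\quad M^\top Z+ZM\preceq-I\quad\Longrightarrow\quad Z\succeq \frac{I}{2\|M\|}. \tag{5}$$

Indeed, if $Zv=\lambda v$ with $\|v\|=1$, then $1\le-2\lambda v^\top Mv\le2\lambda\|M\|$.

**Lemma 1 (Series representation).** *Let $M$ be $b$-stable. Put $h=1/(2b^3)$, $q=1-1/(8b^4)$ and $C=I+hM$. For an integer $\tau\ge0$, define*

$$\mathcal L_{M,\tau}(\Omega)=\sum_{\substack{i,j\ge0\\ i+j<\tau}}w_{ij}\,(C^\top)^i\,\Omega\,C^j,\qquad w_{ij}=\frac{h}{2^{i+j+1}}\binom{i+j}{i}. \tag{6}$$

*Then $M$ is Hurwitz and, in both the spectral and the Frobenius norm,*

$$\|\mathcal L_M(\Omega)-\mathcal L_{M,\tau}(\Omega)\|\le4b^3q^\tau\|\Omega\|.$$

*In particular, $\|\mathcal L_M(\Omega)\|\le4b^3\|\Omega\|$. The same conclusions hold for $M^\top$.*

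*Proof.* With $Z$ as in Definition 2,

$$C^\top ZC\preceq Z-hI+h^2b^3I=Z-\tfrac h2I\preceq\Big(1-\frac1{4b^4}\Big)Z\preceq q^2Z.$$

Since $I/(2b)\preceq Z\preceq bI$ by (5), iterating gives $\|C^j\|\le\sqrt2\,b\,q^j$. Every eigenvalue $\lambda$ of $M$ therefore satisfies $|1+h\lambda|<1$, so $M$ is Hurwitz.

Let $\Phi(Y)=\frac12(C^\top Y+YC)$. Equation (3) is exactly $Y=\Phi(Y)+\frac h2\Omega$. Left and right multiplication commute, so

$$\Phi^k(\Omega)=2^{-k}\sum_{i+j=k}\binom ki(C^\top)^i\Omega C^j,\qquad \|\Phi^k(\Omega)\|\le2b^2q^k\|\Omega\|$$

in either norm. Hence $\mathcal L_M(\Omega)=\frac h2\sum_{k\ge0}\Phi^k(\Omega)$. The terms with $k<\tau$ give (6). The rest have total norm at most $hb^2q^\tau\|\Omega\|/(1-q)=4b^3q^\tau\|\Omega\|$. The bound on $\|C^j\|$ is unchanged by transposition, so the argument also covers $M^\top$. ∎

The series is exact, so the step $h$ does not have to shrink with the target accuracy.

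**Lemma 2 (Perturbation).** *Let $M$ be $b$-stable and $\|D\|\le1/(4b)$. Then $M+D$ is $2b$-stable, and*

$$\|\mathcal L_{M+D}(\Omega)-\mathcal L_M(\Omega)\|\le256\,b^6\|D\|\|\Omega\|.$$

*The same inequality holds with $M$ and $D$ transposed.*

*Proof.* We have $(M+D)^\top Z+Z(M+D)\preceq-I/2$, so $2Z$ certifies $2b$-stability. Put $Y=\mathcal L_M(\Omega)$. Subtracting the two Lyapunov equations gives $\mathcal L_{M+D}(\Omega)-Y=\mathcal L_{M+D}(D^\top Y+YD)$. By Lemma 1, this has norm at most $32b^3\cdot2\|D\|\cdot4b^3\|\Omega\|$. The transposed case is identical. ∎

### 4.2 Algorithm Complexity Analysis

**Lemma 3.** *For $v\in\mathbb R^n$, the vector $\mathcal L_{M,\tau}(\Omega)v$ can be computed with $O(\tau)$ matrix-vector products with $M$, $M^\top$ and $\Omega$, and $O(\tau^2n)$ further operations.*

*Proof.* Compute $y_j=\Omega C^jv$ for $j<\tau$, and obtain the weights from Pascal's triangle. Form $z_i=\sum_{j<\tau-i}w_{ij}y_j$. The answer is $z_0+C^\top(z_1+C^\top(z_2+\cdots))$. ∎

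## 5 Policy Gradient for Large-Scale Control

### 5.1 Gradient Estimation

Following [1], we call $G$ a *$\theta$-robust estimate* if $\|G-\nabla f(K)\|_F\le\theta\|\nabla f(K)\|_F$.

Each row of $2(RK-B^\top P(K))X(K)$ takes two applications of Lemma 3. A product with the dense matrix $K$ costs $O(mn)$, so the whole gradient costs $\widetilde O(m^2n)$. This already suffices for fixed $m$.

To lower the exponent of $m$, let $\widetilde B$ be $B$ with every column of norm at most $\eta$ replaced by zero. Our estimate is

$$\begin{aligned}
M&=A-\widetilde BK,\\
\widetilde E&=RK-B^\top\mathcal L_{M,\tau}(Q)-\widetilde B^\top\mathcal L_{M,\tau}(K^\top RK),\\
G&=2\widetilde E\,\mathcal L_{M^\top,\tau}(I).
\end{aligned}\tag{7}$$

If $r$ columns survive, a product with $M$ touches only $r$ rows of $K$, and only $r$ rows of $\widetilde E$ involve $K^\top RK$. No dense $n\times n$ matrix is ever formed.

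**Theorem 4 (Informal version of Theorem 9).** *If $K\in\mathcal S$ and $\|K-K^*\|_F>\varepsilon$, then (7) gives a $\theta$-robust estimate in cost $\widetilde O(m^{1.5}n/(\theta\varepsilon))$.*

### 5.2 Policy Gradient

> **Algorithm 1** (The iteration of [1], with estimator (7))
>
> **Inputs:** $A,B,Q,R$, a stabilizing $K_0$, step size $\sigma$, tolerance $\delta$, iteration count $N$.
>
> **For** $k=0,\dots,N-1$:
> 1. Use (7) to compute $G_k$ with $\|G_k-\nabla f(K_k)\|_F\le\delta$.
> 2. Set $K_{k+1}=K_k-\sigma G_k$.
>
> **Output:** $K_N$.

**Theorem 5 (Informal version of Theorem 11).** *Under Assumption 1, Algorithm 1 solves Problem 1 in cost $\widetilde O(mn\min\{m,\varepsilon^{-2}\})$, and hence in cost $\widetilde O(m^{1.5}n\varepsilon^{-1.5})$.*

The formal statements and their proofs are in Appendices A–C.

## 6 Conclusion and Future Work

The end-to-end bound of [1] follows from a geometric series and a cost-difference identity. A classical algorithm attains it, so for well-conditioned instances the bound does not establish a quantum speedup in $n$.

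**Limitations and Future Work.** We have not optimized the power of $\kappa$, and a quantum advantage in that parameter remains possible. The polylogarithmic-cost Lyapunov solver and objective evaluation of [1, Theorems 4 and 5] are separate results, which we neither use nor reprove.

## References

1. C. Clayton, J. Leng, G. Yang, Y.-L. Qiao, M. C. Lin, X. Wu. Differentiable quantum computing for large-scale linear control. NeurIPS, 2024. arXiv:2411.01391.
2. P. Lancaster, L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.
3. H. Mohammadi, A. Zare, M. Soltanolkotabi, M. R. Jovanović. Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem. arXiv:1912.11899.
4. W. Levine, M. Athans. On the determination of the optimal constant output feedback gains for linear multivariable systems. *IEEE Trans. Automat. Control*, 1970.
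5. D. Kleinman. On an iterative technique for Riccati equation computations. *IEEE Trans. Automat. Control*, 1968.
6. M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.
7. J. Bu, A. Mesbahi, M. Mesbahi. Policy gradient-based algorithms for continuous-time linear quadratic control. arXiv:2006.09178.
8. V. Simoncini. Computational methods for linear matrix equations. *SIAM Review*, 2016.
9. A. Haber, M. Verhaegen. Sparse solution of the Lyapunov equation for large-scale interconnected systems. *Automatica*, 2016.
10. D. Palitta, V. Simoncini. Numerical methods for large-scale Lyapunov equations with symmetric banded data. arXiv:1711.04187.
11. K. Mårtensson, A. Rantzer. Gradient methods for iterative distributed control synthesis. IEEE CDC, 2009.
12. T. Bewley, P. Luchini, J. Pralits. Methods for solution of large optimal control problems that bypass open-loop model reduction. *Meccanica*, 2016.
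13. O. Semeraro, J. O. Pralits. Full-order optimal compensators for flow control: the multi-input case. arXiv:1701.08403.
14. R. D. Somma, G. H. Low, D. W. Berry, R. Babbush. Quantum algorithm for linear matrix equations. arXiv:2508.02822.
15. Y. Wang, J.-P. Liu. Sign embedding quantum algorithms for matrix equations and matrix functions. arXiv:2604.25333.
16. P. Rodenas-Ruiz, A. Zhao, J. Lee. Quantum solvers for nonlinear matrix equations in quantum chemistry. arXiv:2605.16189.
17. J. Wang, Y. Wang, B. Li, J.-P. Liu, Z. Ji. Near-optimal quantum algorithm and complexity analysis for Riccati problems. arXiv:2609.37207.
18. A. M. Dalzell, Y. Su. Quantum oblique eigenprojection. arXiv:2609.40254.
19. M. Serry, J. Liu. Succinct infinite-horizon Lyapunov and LQR value problems are BQP-complete. arXiv:2611.12757.
20. E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC, 2019.

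# Appendices

## A LQR theory

**Lemma 6 (Cost difference).** *If $K$ and $K'=K+D$ are stabilizing and $E=E(K)$, then*

$$P(K')-P(K)=\mathcal L_{A_{K'}}(D^\top E+E^\top D+D^\top RD), \tag{8}$$

$$f(K')-f(K)=\langle D,(2E+RD)X(K')\rangle. \tag{9}$$

*Proof.* Expanding $A_{K'}=A_K-BD$ and using the Lyapunov equation for $P(K)$ gives

$$A_{K'}^\top P(K)+P(K)A_{K'}+Q+K'^\top RK'=D^\top E+E^\top D+D^\top RD.$$

Subtract this from the Lyapunov equation for $P(K')$ to get (8). Taking traces gives (9). ∎

**Lemma 7 (Uniform bounds).** *We have $K^*\in\mathcal S$. There is $b\lesssim1$ such that, for every $K\in\mathcal S$, the matrix $A_K$ is $b$-stable and*

$$\|X(K)^{\pm1}\|,\ \|K\|_F,\ \|E(K)\|_F\lesssim1,\qquad \|K-K^*\|_F^2\lesssim\Delta(K)\lesssim1.$$

*Proof.* First let $K$ be any stabilizing gain with $\|P(K)\|\lesssim1$. Its Lyapunov equation gives

$$K^\top RK\preceq-A_K^\top P(K)-P(K)A_K. \tag{10}$$

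Thus $\|K\|^2\le2\|R^{-1}\|\|A_K\|\|P(K)\|\lesssim1+\|K\|$, so $\|K\|\lesssim1$ and $\|A_K\|\lesssim1$. The matrix $Z=\|Q^{-1}\|P(K)$ now shows that $A_K$ is $b$-stable with $b\lesssim1$. Lemma 1 gives $\|X(K)\|\lesssim1$. Applying (5) to $A_K^\top$ and $X(K)$ gives $\|X(K)^{-1}\|\lesssim1$.

Next, (2) says that $P(K^*)=P^*$, so $E(K^*)=0$. Lemma 6 with base point $K^*$ shows that every stabilizing $K$ satisfies

$$P(K)\succeq P^*,\qquad \Delta(K)=\|R^{1/2}(K-K^*)X(K)^{1/2}\|_F^2. \tag{11}$$

In particular, $K^*\in\mathcal S$, $\|P^*\|\le\|P(K_0)\|\le\kappa$ and $\|K^*\|_F\le\kappa^3$. The first paragraph applies to $K_0$, so (11) gives $\Delta(K_0)\lesssim1$.

Finally, let $K\in\mathcal S$. Then $\Delta(K)\lesssim1$. Since $P(K)-P^*\succeq0$ has trace $\Delta(K)$, we get $\|P(K)\|\le\|P^*\|+\Delta(K)\lesssim1$. So the first paragraph applies uniformly on $\mathcal S$, and (11) gives $\|K-K^*\|_F^2\lesssim\Delta(K)$. It follows that $\|K\|_F\lesssim1$ and $\|E(K)\|_F\le\|R\|\|K\|_F+\|B\|_F\|P(K)\|\lesssim1$. ∎

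**Lemma 8 (Smoothness and gradient dominance).** *Let $K\in\mathcal S$. If $\|D\|_F$ is sufficiently small, then $K+D$ is stabilizing and*

$$|f(K+D)-f(K)-\langle D,2E(K)X(K)\rangle|\lesssim\|D\|_F^2. \tag{12}$$

*In particular, $\nabla f(K)=2E(K)X(K)$. Moreover, $\Delta(K)\lesssim\|\nabla f(K)\|_F^2$.*

*Proof.* Apply Lemma 2 to $A_K$ and the perturbation $-BD$. It shows that $K+D$ is stabilizing and that $\|X(K+D)-X(K)\|\lesssim\|D\|_F$. By (9), the remainder in (12) equals

$$2\langle D,E(K)(X(K+D)-X(K))\rangle+\langle D,RD\,X(K+D)\rangle.$$

Lemma 7 now gives (12).

For the last claim, take $K'=K^*$ in (9) and discard the nonnegative quadratic term. By Lemma 7 and $2E(K)=\nabla f(K)X(K)^{-1}$,

$$\Delta(K)\le2\|K-K^*\|_F\|E(K)\|_F\|X(K^*)\|\lesssim\sqrt{\Delta(K)}\,\|\nabla f(K)\|_F.\qquad∎$$

## B Gradient estimation

**Theorem 9.** *Let $K\in\mathcal S$ and $0<\delta\le1/2$. For suitable $\eta$ and $\tau$, the matrix $G$ in (7) satisfies $\|G-\nabla f(K)\|_F\le\delta$. The number of arithmetic operations needed to compute it is*

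$$\lesssim mn\min\{m,\delta^{-2}\}\log^2(1/\delta).$$

*If $\|K-K^*\|_F>\varepsilon$ and $\delta/(\theta\varepsilon)$ is sufficiently small, then $G$ is $\theta$-robust.*

*Proof.* **Small columns.** Each row of $B-\widetilde B$ has at most $s$ nonzero entries, and each column has norm at most $\eta$. By Cauchy–Schwarz,

$$\|(B-\widetilde B)u\|^2\le s\sum_{i,j}(B-\widetilde B)_{ij}^2u_j^2\le s\eta^2\|u\|^2.$$

Hence $\|B-\widetilde B\|\le\sqrt s\,\eta$ and $\|M-A_K\|\lesssim\eta$. For sufficiently small $\eta$, Lemmas 2 and 7 show that $M$ is $2b$-stable. Use the series (6) with parameter $2b$, and choose $\tau\lesssim\log(1/\eta)$ with $q^\tau\le\eta$.

**Error.** Put $W=K^\top RK$ and $\widetilde X=\mathcal L_{M^\top,\tau}(I)$. Since $\|W\|_F\lesssim1$, Lemmas 1 and 2 give

$$\|\mathcal L_{M,\tau}(Q+W)-P(K)\|\lesssim\eta,\qquad\|\widetilde X-X(K)\|\lesssim\eta,\qquad\|\mathcal L_{M,\tau}(W)\|_F\lesssim1.$$

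By (7),

$$\widetilde E-E(K)=B^\top\big(P(K)-\mathcal L_{M,\tau}(Q+W)\big)+(B-\widetilde B)^\top\mathcal L_{M,\tau}(W).$$

In each product, one factor has Frobenius norm $\lesssim1$ and the other has spectral norm $\lesssim\eta$. Therefore $\|\widetilde E-E(K)\|_F\lesssim\eta$, and

$$\|G-\nabla f(K)\|_F\le2\|\widetilde E-E(K)\|_F\|\widetilde X\|+2\|E(K)\|_F\|\widetilde X-X(K)\|\lesssim\eta.$$

Taking $\eta=\kappa^{-c}\delta$ with a large absolute constant $c$ makes the error at most $\delta$, and gives $\tau\lesssim\log(1/\delta)$.

**Cost.** The number $r$ of surviving columns is at most $\min\{m,\|B\|_F^2/\eta^2\}$, so $r+1\lesssim\min\{m,\delta^{-2}\}$. A matrix-vector product with $M$, $M^\top$, $Q$ or $I$ costs $O((s+r)n)$. One with $W$, applied in factored form, costs $O(mn+sm)$. Forming $RK$ costs $O(smn)$.

The three truncated series in (7) are symmetric matrices, because $w_{ij}=w_{ji}$. We can therefore compute the rows of $\widetilde E$, and then those of $G$, by Lemma 3. This takes

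- $2m$ applications with $\Omega\in\{Q,I\}$, each of cost $\lesssim\tau^2(r+1)n$;
- $r$ applications with $\Omega=W$, each of cost $\lesssim\tau^2mn$.

The total is $\lesssim\tau^2(r+1)mn$, as claimed.

**Robustness.** Lemmas 7 and 8 give $\|K-K^*\|_F\lesssim\|\nabla f(K)\|_F$. The final hypotheses thus imply $\delta\le\theta\|\nabla f(K)\|_F$. ∎

## C Convergence analysis

The next proposition allows either a relative or an additive gradient error. It covers every $\theta$-robust estimator with $\theta\le1/2$, and it continues to apply after the iterates come within $\varepsilon$ of $K^*$.

**Proposition 10.** *There are $\sigma_0,\mu\in(0,1]$ with $\sigma_0^{-1},\mu^{-1}\lesssim1$ for which the following holds. Let $0<\sigma\le\sigma_0$, $0\le\delta\le\sqrt\mu$ and $K_{k+1}=K_k-\sigma G_k$. Suppose that*

$$\|G_k-\nabla f(K_k)\|_F\le\max\{\tfrac12\|\nabla f(K_k)\|_F,\ \delta\}$$

*whenever $K_k\in\mathcal S$. Then every iterate lies in $\mathcal S$, and*

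$$\Delta(K_k)\le(1-\sigma\mu)^k\Delta(K_0)+\delta^2/\mu. \tag{13}$$

*Proof.* By Lemma 8, choose $\mu$ so that $\frac38\|\nabla f\|_F^2\ge\mu\Delta$ on $\mathcal S$. We argue by induction, the case $k=0$ being clear.

Let $K_k\in\mathcal S$ and $g=\nabla f(K_k)$. Lemma 7 gives $\|g\|_F\lesssim1$, so $\|G_k\|_F\lesssim1$. For sufficiently small $\sigma_0$, Lemma 8 applies to $D=-\sigma G_k$, and its remainder is at most $\frac\sigma2\|G_k\|_F^2$. Thus $K_{k+1}$ is stabilizing and

$$\begin{aligned}
\Delta(K_{k+1})-\Delta(K_k)&\le-\sigma\langle G_k,g\rangle+\tfrac\sigma2\|G_k\|_F^2\\
&=\tfrac\sigma2\big(\|G_k-g\|_F^2-\|g\|_F^2\big)\\
&\le\tfrac\sigma2\big(\delta^2-\tfrac34\|g\|_F^2\big)\le\sigma\delta^2-\sigma\mu\Delta(K_k).
\end{aligned}$$

This proves (13) for $k+1$. Since $\delta^2/\mu\le1$, it also gives $K_{k+1}\in\mathcal S$. ∎

**Theorem 11 (Policy gradient for LQR).** *Suppose that Assumption 1 holds and that $K_0$ is stabilizing. Fix a constant $\theta\in(0,1/2]$, and let $0<\varepsilon\le1/2$. There are parameters $\sigma,\delta,N$, determined by $\kappa,\theta,\varepsilon$, for which Algorithm 1 outputs a stabilizing $K_N$ with $\|K_N-K^*\|_F\le\varepsilon$. Each $G_k$ is $\theta$-robust whenever $\|K_k-K^*\|_F>\varepsilon$. The algorithm makes $O(s(n+m))$ oracle calls and*

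$$\kappa^{O(1)}\,mn\min\{m,\varepsilon^{-2}\}\log^3(1/\varepsilon)$$

*arithmetic operations. In particular, its cost is $\widetilde O(m^{1.5}n/\varepsilon^{1.5})$.*

*Proof.* Take $\sigma=\sigma_0$. For a large absolute constant $c\ge2$, put

$$\delta=\kappa^{-c}\theta\varepsilon,\qquad N=\Big\lceil\frac{c}{\sigma\mu}\ln\frac\kappa\varepsilon\Big\rceil.$$

Theorem 9 gives the robustness claim and the hypothesis of Proposition 10. By Lemma 7 and (13),

$$\|K_N-K^*\|_F^2\lesssim\Delta(K_N)\lesssim(\varepsilon/\kappa)^c+\kappa^{-2c}\varepsilon^2\le2\kappa^{-c}\varepsilon^2.$$

The implied powers of $\kappa$ do not depend on $c$. So the left side is at most $\varepsilon^2$ once $c$ is large enough.

There are $N\lesssim\log(1/\varepsilon)$ iterations, and Theorem 9 bounds the cost of each. Finally, $\min\{m,\varepsilon^{-2}\}\le\sqrt m/\varepsilon\le\sqrt m/\varepsilon^{1.5}$. ∎

**Remark 1 (Bit cost).** Round $\kappa$ up and $\theta,\varepsilon$ down to powers of two, and take $b$ and $\sigma$ to be integer powers of $\kappa$. Then (7) can be evaluated exactly on binary fractions. Every intermediate value is an integer polynomial of degree $O(\tau)$ in $1/2$, $h$ and the entries of $A,B,Q,R,K$, and has magnitude at most $(\kappa mn)^{O(\tau)}$. If those entries have $\ell$ bits, every such value has $O(\tau(\ell+\log(\kappa mn)))$ bits.

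Run the estimator with tolerance $\delta/2$, and round each entry of $G_k$ to $O(\log(mn/\delta))$ fractional bits, so that the total error is at most $\delta$. All iterates $K_k=K_0-\sigma\sum_{j<k}G_j$ then have entries of $\widetilde O(1)$ bits. Hence the $\widetilde O$ bounds also hold for bit operations.

## D The suppressed parameters

This appendix compares our use of $\widetilde O$ with that of [1]. The proofs above do not depend on it.

The bound in [1] suppresses the sparsity $s$, the spectral norms of $A,B,Q^{\pm1},R^{\pm1}$, and the initial cost $a=f(K_0)$. For instance, a factor $a^{12}$ appears at the end of the proof of [1, Theorem 31]. We check that $\kappa$ can be chosen polynomial in these quantities.

First, $\|P^*\|\le\|P(K_0)\|\le a$. For $K\in\{K_0,K^*\}$, taking spectral norms in (10) bounds $\|K\|$, and hence $\|A_K\|$, polynomially. Taking traces in (10) then gives

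$$\|K\|_F^2\le2a\|R^{-1}\|\|A_K\|.$$

Finally, $B^\top=RK^*(P^*)^{-1}$, and (5) gives $\|(P^*)^{-1}\|\le2\|Q^{-1}\|\|A_{K^*}\|$. Therefore

$$\|B\|_F\le2\|R\|\|Q^{-1}\|\|A_{K^*}\|\,\|K^*\|_F.$$

This bounds every quantity in Definition 1. It also shows that our two Frobenius norms are controlled, up to spectral factors, by $\|K_0\|_F$ and $\|K^*\|_F$. The quantum algorithm pays for the Frobenius norm of the gain as well, because that norm normalizes its block-encoding [1, Lemma 1].

In the other direction, (5) gives $a\ge n/(2\|Q^{-1}\|\|A_{K_0}\|)$. Thus $a$ grows with the dimension even for well-conditioned systems, which is why we never treat it as a constant. By contrast, $\kappa$ need not grow. Let $J$ be the lower shift matrix, and take

$$A=-I+J/2,\qquad B=e_1,\qquad Q=I,\qquad R=1,\qquad K_0=0.$$

The pair $(A,B)$ is controllable, and $A+A^\top\preceq-I$ gives $\|P(K_0)\|\le1$. So $\kappa=2$ works for every $n$, while $a\ge n/3$.
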